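# On the quadratic variation of projected subgradient iterates in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber, Iusem and Solodov proved weak convergence of the projected $\varepsilon$-subgradient method for solvable convex problems, with stepsizes $\alpha_k$ that are square summable but not summable and tolerances $\varepsilon_k=O(\alpha_k)$. We show that, if a solution exists and the feasible set has finite dimension $d$, their hypotheses force the iterates to have finite quadratic variation. Along every subsequence, the squared increments add up to at most an absolute constant times $d^4\log^2(2d)\,(R^2+\Delta)$, where $R$ is the initial distance to the solution set and $\Delta=\sum_k(\alpha_k^2+2\alpha_k\varepsilon_k)$. Under the same hypotheses and for $1\le p\le2$, the $p$-variation is finite on all solvable finite dimensional problems if and only if $\sum_k\alpha_k^p<\infty$. The constant must grow at least linearly with $d$, and the conclusion can fail in infinite dimension. There we prove substitutes under compactness or finite codimension assumptions.

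*Keywords:* Convex optimization; Projected subgradient method; Quasi-Fejér sequence; Quadratic variation; Self-contracted sequence

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $f:H\to\mathbb R$ a continuous convex function. We study the sequence $\{x^k\}$ produced by the projected subgradient method for the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C, \tag{1}$$

whose solution set we call $S^*$. The main theorem of Alber, Iusem and Solodov [1] gives weak convergence of $\{x^k\}$ when $S^*\ne\emptyset$. It does not say how much the sequence can oscillate on the way. A natural measure of oscillation is the *$p$-variation*

$$V_p=\sup_{k_0<k_1<\dots<k_t}\Big(\sum_{i=1}^t\|x^{k_i}-x^{k_{i-1}}\|^p\Big)^{1/p}.$$

If $V_p<\infty$, the sequence converges strongly and makes at most $(V_p/r)^p$ successive moves of size $r$ or more, however many iterations each move takes.

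Square summability of the stepsizes controls the sum for $p=2$ along consecutive indices only. Since the stepsizes are not summable, small steps could add up to many large moves. We prove that in finite dimension square summability controls all subsequences at once. Three aspects of the result deserve mention.

1. For solvable problems with $\dim C=d<\infty$, we obtain $V_2<\infty$ under the hypotheses of [1]. The bound is polynomial in $d$. It involves no Lipschitz constant, growth condition or bound on $C$.
2. In that setting the exponent is exact. For $1\le p\le2$, finiteness of $V_p$ on all problems is equivalent to $p$-summability of the stepsizes.
3. Finite dimensionality cannot simply be dropped. In a general Hilbert space we obtain finite variation when the feasible set is well approximated by finite dimensional subspaces, or when $S^*$ contains a ball of finite codimension.

Section 2 specifies the method and reviews earlier work. Section 3 contains the results and their proofs.

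## 2. The algorithm and a discussion of related results

Recall that $u\in\partial_\varepsilon f(x)$ means $f(y)\ge f(x)+\langle u,y-x\rangle-\varepsilon$ for all $y\in H$. Let $P_C$ denote the projection onto $C$, and fix nonnegative sequences $\{\alpha_k\}$ and $\{\varepsilon_k\}$.

*Initialization.* Choose $x^0\in C$.

*Iterative step.* The run ends if $0\in\partial f(x^k)$. If not, pick a nonzero $u^k\in\partial_{\varepsilon_k}f(x^k)$ and set

$$x^{k+1}=P_C\Big(x^k-\frac{\alpha_k}{\eta_k}u^k\Big),\qquad \eta_k=\max\{1,\|u^k\|\}. \tag{2}$$

A run that ends is continued as a constant sequence. An infeasible $x^0$ is allowed in [1]; our statements then apply from $x^1$ on. We write

$$\delta_k=\alpha_k^2+2\alpha_k\varepsilon_k,\qquad \Delta=\sum_{k=0}^\infty\delta_k,\qquad R=\operatorname{dist}(x^0,S^*).$$

The hypotheses of [1] are the following.

**(H)** Each $\partial_\varepsilon f$ is bounded on bounded sets, $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and $\{\varepsilon_k\}$ is nonincreasing with $\varepsilon_k\le\mu\alpha_k$ for some $\mu>0$.

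**Theorem A** ([1, Theorem 1]). *Under (H), an infinite run satisfies $\liminf f(x^k)=\inf_Cf$. The sequence converges weakly to a point of $S^*$ if $S^*\neq\emptyset$, and it is unbounded if $S^*=\emptyset$.*

Our estimates use only $\Delta<\infty$, which follows from (H). The rest of (H) serves to identify the limit through Theorem A.

We turn to related work. Qualitative convergence theorems in finite dimension can be found in [2,3]. Neri and Powell [4] gave a quantitative version of [1], namely a rate of metastability for the values $f(x^k)$. For the iterates of quasi-Fejér sequences, Kohlenbach, Leuştean and Nicolae [5] obtained rates of metastability governed by packing numbers, which are exponential in $d$ in $\mathbb R^d$. Metastability provides one window of indices on which the sequence moves little. A variation bound is stronger, since it limits the total number of disjoint windows on which the sequence moves much; see [6].

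Bounds on the length $V_1$ are known for descent methods. A sequence $\{y^k\}$ is *self-contracted* if $\|y^{k+1}-y^l\|\le\|y^k-y^l\|$ whenever $k<l$. The next result goes back to Manselli and Pucci [7]; the version that covers sequences is in [8].

**Theorem B.** *For every $d$ there is $M_d\ge1$ such that the length of a self-contracted sequence in $\mathbb R^d$ is at most $M_d$ times its diameter.*

This applies to gradient and proximal-gradient methods with short steps [9,10]. The constant $M_d$ is necessarily exponential in $d$ [11]. The sequence (2) need not be self-contracted, and its length is typically infinite even for $f(x)=|x|$. Comparison with self-contracted sequences will handle $p<2$, but that argument produces a divergent series at $p=2$, the exponent provided by (H). Most of our work concerns this endpoint and does not use Theorem B. For martingales, by comparison, Lépingle's variation inequality [12] requires $p>2$.

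Other recent results concern different quantities or classes of functions. Zamani and Glineur [13] and Beretta, Cesari, Colomboni and Paudice [14] bound the objective value at the last iterate. Lai and Song [15] estimate diameters of subgradient sequences for definable functions. We know of no earlier bound on $V_2$ for (2).

Several of our tools have precedents. Iterates with low objective value are standard comparison points in last-iterate analysis, and linear independence of differences of iterates is the key idea of [14]. Definition 2 and the marking procedure in Proposition 3 are modelled on the eluder dimension of Russo and Van Roy [16]. Proposition 2 is the classical pigeonhole argument for subset sums. Proposition 5 uses the covering proof of the Hardy–Littlewood maximal inequality. Example 1 borrows its path from Hundal [17].

## 3. Convergence analysis

Logarithms are to base 2, and $c$ denotes an absolute constant whose value may change from line to line. We start with the properties of (2) that we need.

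**Proposition 1.** *Assume $\Delta<\infty$.*

(i) *If $z\in C$ and $f(z)\le f(x^k)$, then $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\delta_k$.*

(ii) *If $S^*\ne\emptyset$, all iterates lie in $K^*=\{x\in C:\|x-P_{S^*}(x^0)\|^2\le R^2+\Delta\}$.*

(iii) *For every $n$, $\operatorname{diam}\{x^0,\dots,x^n\}\le2\|x^n-x^0\|+4\sqrt\Delta$.*

**Proof.** (i) This is trivial once the run has ended. Otherwise, nonexpansiveness of $P_C$ gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\frac{\alpha_k}{\eta_k}\langle u^k,z-x^k\rangle+\alpha_k^2,$$

and $\langle u^k,z-x^k\rangle\le f(z)-f(x^k)+\varepsilon_k\le\varepsilon_k$, while $\eta_k\ge1$.

(ii) Sum (i) with $z=P_{S^*}(x^0)$.

(iii) Let $z$ minimize $f$ among $x^0,\dots,x^n$. Summing (i) from the index of $z$ gives $\|x^n-z\|\le\sqrt\Delta$. Summing from $0$ gives $\|x^k-z\|\le\|x^0-z\|+\sqrt\Delta\le\|x^0-x^n\|+2\sqrt\Delta$ for $k\le n$. □

The following variant of quasi-Fejér monotonicity isolates property (i).

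**Definition 1.** A sequence $x^0,\dots,x^N$ in $H$ is *graded*, with distinct *heights* $h_0,\dots,h_N\in\mathbb R$ and *costs* $\delta_0,\dots,\delta_{N-1}\ge0$, if

$$\|x^{k+1}-x^j\|^2\le\|x^k-x^j\|^2+\delta_k\quad\text{whenever }h_j\le\min\{h_k,h_{k+1}\}.$$

Every initial segment of (2) is graded: rank the values $f(x^k)$, breaking ties arbitrarily. Up to the end of Lemma 1 we consider arbitrary graded sequences, and $\delta$ denotes the total cost.

An *interval* $I=[m,n]$ is a set of consecutive indices, and its *steps* are the $k$ with $m\le k<n$. Its cost $\delta(I)$ is the sum of $\delta_k$ over its steps. Its *jump* is $\lambda(I)=\|x^n-x^m\|$, and $\operatorname{diam}I$ is the diameter of $\{x^k:k\in I\}$. Intervals are *nonoverlapping* if no two share a step. An *$r$-family* is a family of nonoverlapping intervals with jumps at least $r$, and $\mathcal N(r)$ is the largest cardinality of an $r$-family.

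A point $z=x^j$ lies *below* $I=[m,n]$ if $h_j\le h_k$ for all $k\in I$. In that case $F(k)=\|x^k-z\|^2$ increases by at most $\delta_k$ at each step of $I$. Hence

$$F(l)-F(k)\le\delta([k,l])\quad(m\le k\le l\le n),\qquad \sum_{k=m}^{n-1}|F(k+1)-F(k)|\le F(m)+2\delta(I). \tag{3}$$

We will often use two elementary facts.

- **(F1)** $[0,N]$ can be partitioned into at most $1+\mathcal N(r)$ intervals, called *blocks*, of diameter less than $r$. Indeed, take maximal blocks from left to right. All but the last, each extended by one index, have diameter at least $r$ and do not overlap.
- **(F2)** If $n$ intervals cover $[0,N]$, then all but at most $n-1$ members of a nonoverlapping family lie inside one of them. Indeed, each remaining member contains the step that leaves the right end of a covering interval.

**Definition 2.** For $K\subset H$ and $r>0$, let $\nu(K,r)$ be the supremum of those $n$ for which there are $y_1,\dots,y_n\in K$ such that $\|\sum_i\sigma_iy_i\|>r$ for every nonzero $\sigma\in\{-1,0,1\}^n$ with $\sum_i\sigma_i=0$.

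**Proposition 2.** *Let $K$ have diameter at most $D$ and lie within distance $w\ge0$ of an affine subspace of dimension $d\ge1$. Put $n=20d\log(2+dD/r)$. If $8nw^2\le r^2$, then $\nu(K,r)\le n$.*

**Proof.** Let $X=2+dD/r$ and $m=\lfloor n\rfloor\le20dX$. Then

$$(m+1)(1+2mD/r)^d\le(80X)^d(40X^2)^d<X^{18d}\le2^{m-1}.$$

Take $y_1,\dots,y_m\in K$ and write $y_i=p_i+e_i$, where $p_i$ is the projection onto the subspace. The mean of $\|\sum\tau_ie_i\|^2$ over $\tau\in\{-1,1\}^m$ is at most $mw^2\le r^2/8$. So at least $2^{m-1}$ sign vectors satisfy $\|\sum\tau_ie_i\|\le r/2$. More than $(1+2mD/r)^d$ of these have the same value of $\sum\tau_i$.

The corresponding points $\sum\tau_i(p_i-p_1)$ lie in a $d$-dimensional ball of radius $mD$. By comparison of volumes, two of them, given by $\tau\ne\tau'$, are within distance $r$. Then $\sigma=(\tau-\tau')/2$ is nonzero, has sum zero and satisfies $\|\sum\sigma_iy_i\|\le r$. Thus $\nu(K,r)<m$. □

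Our first estimate controls all jumps above a fixed size.

**Proposition 3.** *Let a graded sequence of diameter at most $D$ lie in $K$. Every $r$-family $\mathcal F$ satisfies*

$$\sum_{I\in\mathcal F}\lambda(I)^2\le8\,\nu(K,r/8)\,(D^2+6\delta).$$

**Proof.** Write $\nu=\nu(K,r/8)$. Let $E_j=[m_j,n_j]$ be the largest interval containing $j$ such that $x^j$ lies below it. If $E_i$ meets $E_j$ and $h_i<h_j$, then $E_j\subset E_i$.

Go through the indices in order of increasing height. *Mark* $j$ unless

$$\Big\|x^j-\sum_i\sigma_ix^i\Big\|\le r/8\quad\text{for some }\sigma_i\in\{-1,0,1\}\text{ with }\sum_i\sigma_i=1, \tag{4}$$

where $i$ runs over the indices already marked for which $j\in E_i$. At the end every $j$ has a representation (4) by marked indices $i$ with $j\in E_i$, the trivial one if $j$ is marked.

Each index $k$ belongs to $E_j$ for at most $\nu$ marked $j$. Indeed, these intervals are nested. If a nonzero combination of the corresponding points, with coefficients in $\{-1,0,1\}$ of sum zero, had norm at most $r/8$, then the highest point occurring in it would not have been marked.

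Let $T_j$ be the total variation of $k\mapsto\|x^k-x^j\|^2$ on $E_j$. By (3), $T_j\le\|x^{m_j}-x^j\|^2+2\delta(E_j)$. If $m_j=0$, the first term is at most $D^2$, and this occurs for at most $\nu$ marked $j$. If $m_j>0$, then $x^{m_j-1}$ lies below $[m_j-1,n_j]$. By (3) and the triangle inequality, the first term is then at most $4\delta([m_j-1,n_j])$. A cost $\delta_k$ enters these bounds only if $k+1\in E_j$. Therefore

$$\sum_{j\text{ marked}}T_j\le\nu(D^2+6\delta). \tag{5}$$

Now let $I\in\mathcal F$ and let $j$ be its index of least height. Some endpoint $q$ of $I$ satisfies $\ell:=\|x^q-x^j\|\ge\lambda(I)/2\ge r/2$. The function $\varphi(z)=\|x^q-z\|^2-\|x^j-z\|^2$ is affine and $2\ell$-Lipschitz, and $\varphi(x^j)=\ell^2$. By (4), $\ell^2\le\sum_i|\varphi(x^i)|+\ell r/4$. Hence

$$\lambda(I)^2\le4\ell^2\le8\sum_i|\varphi(x^i)|,$$

where $i$ runs over the marked indices with $j\in E_i$. For these we have $I\subset E_i$, and $|\varphi(x^i)|$ is at most the variation of $\|x^k-x^i\|^2$ on $I$. Sum over $I$ and use (5). □

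In $\mathbb R^d$ this bound grows like $\log(D/r)$ as $r\to0$. The next two propositions remove that growth, first from the term $D^2$ and then from the term $\delta$.

**Proposition 4.** *For every $d\ge1$ there are $A\ge1$ and $\Lambda\ge132A$, with $A\le cd^2\log(2d)$ and $\log\Lambda\le cd\log(2d)$, that have the following property. For every graded sequence in $\mathbb R^d$ of diameter at most $D$, where $D>0$, and every $(D/\Lambda^2)$-family $\mathcal F$,*

(i) $\sum_{I\in\mathcal F}\lambda(I)^2\le A(D^2+\delta)$,

(ii) $\sum_{I\in\mathcal F}\min\{\lambda(I),D/\Lambda\}^2\le D^2/4+11A\delta$.

**Proof.** Put $b=(2d)^\kappa$, $\Lambda=b^{4(d+1)}$ and $A=960\,d\log(2+8d\Lambda^2)$. Since $A\le c\kappa d^2\log(2d)$, we can fix an absolute $\kappa$ such that $b\ge48d^2A^2$ for all $d$. Then $\Lambda\ge132A$. By Propositions 2 and 3, for every interval $J$,

$$\sum_{I\in\mathcal F,\ I\subset J}\lambda(I)^2\le A\big((\operatorname{diam}J)^2+\delta(J)\big). \tag{6}$$

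This proves (i).

For (ii), let $M=D^2+\delta$ and $\rho_i=Db^{-4i}$ for $0\le i\le d$. The only block of level $0$ is $[0,N]$. The blocks of level $i\ge1$ form the common refinement of the partitions (F1) for $\rho_1,\dots,\rho_i$. They have diameter at most $\rho_i$. Since (i) gives $\mathcal N(\rho_l)\rho_l^2\le AM$, their number $n_i$ satisfies

$$n_i\rho_i^2\le3AM. \tag{7}$$

For a block $J$ of level $i$, let $z_J$ be its point of least height. The *tail* $T$ of $J$ runs from the first $k\in J$ with $\|x^k-z_J\|\le\rho_i/b$ to the end of $J$. By (3),

$$(\operatorname{diam}T)^2\le4\rho_i^2/b^2+4\delta(T). \tag{8}$$

Call a block $J$ of level $l$ *exceptional* if, for some block $J'\supset J$ of a level $i<l$, the function $\|x^k-z_{J'}\|^2$ oscillates by at least $b\rho_l^2$ on $J$. For a fixed pair $i<l$, (3) and (7) show that there are at most $5AM/(b\rho_l^2)$ such blocks. So the squared diameters of all exceptional blocks add up to at most $5d^2AM/b$.

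We claim that the tails and the exceptional blocks cover $[0,N]$. Suppose that $k$ is not covered. Let $J_0\supset\dots\supset J_d$ be the blocks containing $k$, and put $y_i=x^k-z_{J_i}$. Then $\rho_i/b<\|y_i\|\le\rho_i$. For $i<l$, since $J_l$ is not exceptional,

$$\big|2\langle y_i,y_l\rangle-\|y_l\|^2\big|=\big|\,\|x^k-z_{J_i}\|^2-\|z_{J_l}-z_{J_i}\|^2\big|<b\rho_l^2.$$

Consequently

$$\frac{|\langle y_i,y_l\rangle|}{\|y_i\|\,\|y_l\|}\le b^3\frac{\rho_l}{\rho_i}\le b^{-(l-i)}.$$

The Gram matrix of the $d+1$ vectors $y_i/\|y_i\|$ is thus strictly diagonally dominant, and so nonsingular. This is impossible in $\mathbb R^d$, and the claim follows.

Take a minimal subcover $\mathcal J$, so that no index lies in more than two of its members. By (7) and (8),

$$\sum_{J\in\mathcal J}\big((\operatorname{diam}J)^2+\delta(J)\big)\le\frac{5d^2AM}{b}+\frac{12(d+1)AM}{b^2}+10\delta\le\frac{6d^2AM}b+10\delta.$$

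Also $|\mathcal J|\le2\sum_in_i\le6(d+1)AM/\rho_d^2$, which gives $|\mathcal J|(D/\Lambda)^2\le d^2AM/b$. By (6) and (F2), the sum in (ii) is at most

$$7d^2A^2M/b+10A\delta\le M/4+10A\delta\le D^2/4+11A\delta.\qquad\square$$

Applying Proposition 4 at every scale would count each cost infinitely often. We now show that, on average, a cost has an effect at only a bounded number of scales.

Fix $L\ge2$, and let $s$ range over the powers $2^t$, $t\in\mathbb Z$. An interval $[m,n]$ is an *$s$-rise* if some point $z$ below it satisfies

$$\|x^n-z\|^2-\|x^m-z\|^2\ge s\quad\text{and}\quad\|x^k-z\|^2\le Ls\ \ (m\le k\le n).$$

Let $U_s$ be the largest number of nonoverlapping $s$-rises.

**Proposition 5.** *Every graded sequence in $\mathbb R^d$ satisfies $\sum_ssU_s\le c\,d\,(\log L)\,\delta$.*

**Proof.** For each $s$ choose $U_s$ nonoverlapping $s$-rises, each with its point $z$.

*Step 1: each rise is charged to some of its steps.* Consider a chosen $s$-rise $[m,n]$ and put $F(k)=\|x^k-z\|^2-\|x^m-z\|^2$. For $q\ge0$, let $m_q$ be the last index in $[m,n]$ with $F(m_q)\le2^{-q-1}s$. Then $m_{q+1}\le m_q<n$, and $\delta([m_0,n])\ge s/2$ by (3).

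The *type* of the rise is the least $q\ge1$ with $\delta([m_q,n])\le2^{q-1}s$. For this $q$ and $a=m_q$ we have

$$\delta([a,n])\le2^{q-1}s,\qquad\delta([m_{q-1},n])\ge2^{q-2}s, \tag{9}$$

$$F(k+1)-F(a)\ge2^{-q-1}s\qquad(m_{q-1}\le k<n). \tag{10}$$

Call a step $k$ of $[m_{q-1},n]$ *good* if

$$|F(k+1)-F(j)|\le4\delta([j,k+1])\quad\text{for all }j\in[a,k]. \tag{11}$$

By (3), this can fail only through a decrease of $F$. Take the last step $k$ that is not good, with an offending $j$. Then take the last such step before $j$, and continue in the same way. This covers the steps that are not good by nonoverlapping subintervals of $[a,n]$, on each of which $F$ drops by more than four times the cost.

Since $F(n)\ge F(a)$, the total decrease of $F$ on $[a,n]$ is at most its total increase, which is at most $\delta([a,n])$. By (9), the steps that are not good therefore cost at most $2^{q-3}s$, and

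$$s\le2^{3-q}\sum_{k\text{ good}}\delta_k. \tag{12}$$

*Step 2: a step is good for few rises of a given type.* Fix $k$ and $q$, and let $\Theta=2^{2q+5}L$. We claim that $k$ is good for at most $d\lceil4\log\Theta\rceil$ chosen rises of type $q$.

These rises have distinct sizes $s$. If the claim fails, we can select $d+1$ of them with sizes $s_0>\dots>s_d$ such that $s_{i+1}\le\Theta^{-4}s_i$. Let $z_i,a_i,F_i$ be their data. Set $y_i=x^{k+1}-z_i$, $v_i=x^{k+1}-x^{a_i}$ and

$$G_{li}=2\langle v_l,y_i\rangle=F_i(k+1)-F_i(a_l)+\|v_l\|^2.$$

We have $\|y_i\|\le\sqrt{Ls_i}$ and $\|v_i\|\le2\sqrt{Ls_i}$. Together with (10), this gives

$$G_{ii}\ge2^{-q-1}s_i,\qquad|G_{li}|\le4L\sqrt{s_ls_i}. \tag{13}$$

Let $l>i$. If $a_l<a_i$, then $a_i$ belongs to the $l$th rise, so $\|v_i\|\le2\sqrt{Ls_l}$. This would give $G_{ii}\le4L\Theta^{-2}s_i$, contrary to (13). Hence $a_i\le a_l\le k$. Using (11) for the $i$th rise and (9) for the $l$th, we obtain

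$$|G_{li}|\le(2^{q+1}+4L)s_l\le2^{q+2}Ls_l\qquad(l>i). \tag{14}$$

Consider the matrix with entries $s_l^{-3/4}G_{li}\,s_i^{-1/4}$. By (13) and (14), its diagonal entries are at least $2^{-q-1}$, and its other entries have modulus at most $2^{q+2}L\Theta^{-|l-i|}$. Since $2^{q+3}L/(\Theta-1)<2^{-q-1}$, it is strictly diagonally dominant. Thus $G$ has rank $d+1$. This is impossible, because the $v_l$ and $y_i$ lie in $\mathbb R^d$. The claim is proved.

Summing (12) over all chosen rises now gives

$$\sum_ssU_s\le\sum_{q\ge1}2^{3-q}\,d\,\lceil4(2q+5+\log L)\rceil\,\delta\le c\,d\,(\log L)\,\delta.\qquad\square$$

We can now prove the central estimate.

**Lemma 1.** *A graded sequence in $\mathbb R^d$ with diameter $D$ and total cost $\delta$ satisfies*

$$V_2^2\le c\,d^2\log(2d)\,D^2+c\,d^4\log^2(2d)\,\delta.$$

**Proof.** We may assume $D>0$. Take $A$ and $\Lambda$ from Proposition 4, and put $L=2\Lambda^5$ and $r_i=D\Lambda^{-i}$. Let $\mathcal B_0=\{[0,N]\}$. For $i\ge1$, let $\mathcal B_i$ be the partition (F1) for $r_i$.

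*Step 1: costs attached to one scale.* For each $s$ there is a set $Z_s$ of at most $U_s$ steps that contains a step of every $s$-rise. To construct it, select the last step of an $s$-rise that ends first, discard the $s$-rises having that step, and repeat. The selected rises do not overlap.

Let $\delta_k^{(i)}$ be the sum of $2s$ over those $s\in[r_i^2/L,\,r_i^2]$ for which $k\in Z_s$, and let $\delta^{(i)}=\sum_k\delta^{(i)}_k$. Since $L<\Lambda^6$, each $s$ is used for at most three values of $i$. By Proposition 5,

$$\sum_{i\ge0}\delta^{(i)}\le c\,d\,(\log\Lambda)\,\delta. \tag{15}$$

Let $J\in\mathcal B_i$ and $[m,n]\subset J$, and let $z=x^j$, with $j\in J$, lie below $[m,n]$. Then

$$\|x^n-z\|^2-\|x^m-z\|^2\le\delta^{(i)}([m,n])+r_{i+2}^2/\Lambda. \tag{16}$$

Indeed, suppose the left side $g$ exceeds $r_{i+2}^2/\Lambda=2r_i^2/L$, and choose $s$ with $s\le g<2s$. Since $\operatorname{diam}J\le r_i$, we have $r_i^2/L\le s\le r_i^2$, and $[m,n]$ is an $s$-rise. Hence $\delta^{(i)}([m,n])\ge2s>g$.

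*Step 2: an estimate inside a block.* Let $\mathcal F$ be an $r_{i+2}$-family in $J\in\mathcal B_i$ with $t\ge1$ members, and put

$$W_i(\mathcal F)=\sum_{I\in\mathcal F}\min\{\lambda(I),r_{i+1}\}^2\ge t\,r_{i+2}^2.$$

Keep the endpoints of the members of $\mathcal F$. In each closed interval between consecutive endpoints, keep also the index of least height. The resulting subsequence has fewer than $4t$ gaps, and on each gap the least height is attained at an end.

By (16), this subsequence is graded with total cost at most $\delta^{(i)}(J)+4W_i(\mathcal F)/\Lambda$. Apply Proposition 4(ii) to it with $r_i$ in place of $D$. Since $44A/\Lambda\le1/3$, rearranging gives

$$W_i(\mathcal F)\le\tfrac38r_i^2+17A\,\delta^{(i)}(J). \tag{17}$$

*Step 3: summation over scales.* Let $X_{-1}=D^2$. For $i\ge0$, let $X_i=r_{i+1}^2+\max W_i(\mathcal F)$, where the maximum is over all $r_{i+2}$-families in $[0,N]$. By (F1), $|\mathcal B_i|\,r_i^2\le X_{i-1}$. By (F2) and (17),

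$$X_i\le|\mathcal B_i|\big(r_{i+1}^2+\tfrac38r_i^2\big)+17A\delta^{(i)}\le\tfrac12X_{i-1}+17A\delta^{(i)}.$$

Therefore $\sum_{i\ge0}X_i\le D^2+34A\sum_i\delta^{(i)}$.

In any nonoverlapping family, the squares of the jumps larger than $r_1$ add up to at most $A(D^2+\delta)$, by Proposition 4(i). The squares of the jumps in $(r_{i+2},r_{i+1}]$ add up to at most $X_i$. With (15), we obtain

$$V_2^2\le(A+1)D^2+cAd(\log\Lambda)\delta.$$

The bounds on $A$ and $\log\Lambda$ finish the proof. □

We return to the algorithm and prove the main result.

**Theorem 1.** *Let $\{x^k\}$ be generated by (2). Assume that $\Delta<\infty$ and that the affine hull of $C$ has finite dimension $d\ge1$.*

(i) *If $S^*\ne\emptyset$, then*

$$V_2^2\le c\,d^2\log(2d)\,R^2+c\,d^4\log^2(2d)\,\Delta.$$

(ii) *If $S^*\ne\emptyset$ and $1\le p<2$, then, with $c_{d,p}$ depending only on $d$ and $p$,*

$$V_p^p\le c_{d,p}\Big(R^p+\sum_k\delta_k^{p/2}\Big).$$

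(iii) *Whether or not $S^*$ is empty, the bound in (i) holds for each segment $x^0,\dots,x^n$, with $\|x^n-x^0\|$ in place of $R$.*

**Proof.** For (i) and (iii), apply Lemma 1 to initial segments and bound their diameters by Proposition 1(ii) and (iii), respectively.

(ii) The case $p=1$ follows from $\|x^{k+1}-x^k\|\le\alpha_k$. Let $1<p<2$, and consider an initial segment of diameter $D>0$.

On any interval $J=[m,n]$, define

$$C_k=\Big\{z\in C:f(z)\le\min_{m\le j\le k}f(x^j)\Big\},\qquad y^m=x^m,\qquad y^{k+1}=P_{C_{k+1}}(y^k).$$

The closed convex sets $C_k$ are nonempty and nested, so $\{y^k\}$ is self-contracted. Either $C_{k+1}=C_k$ and $y^{k+1}=y^k$, or $x^{k+1}\in C_{k+1}$. In both cases Proposition 1(i) gives

$$\|x^{k+1}-y^{k+1}\|^2\le\|x^{k+1}-y^k\|^2\le\|x^k-y^k\|^2+\delta_k.$$

Thus $\|x^k-y^k\|^2\le\delta(J)$ on $J$.

Let $B\ge2$, and suppose that $\delta(J)\le r^2/16$ and $\operatorname{diam}J\le Br$. By Theorem B, $\{y^k\}$ has length at most $2M_dBr$. A jump of $\{x^k\}$ of size at least $r$ forces a jump of $\{y^k\}$ of size at least $r/2$. So an $r$-family in $J$ has at most $4M_dB$ members.

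Partitioning the segment from left to right into maximal intervals of cost at most $r^2/16$ requires at most $g(r)=\sum_k\min\{1,16\delta_k/r^2\}$ cuts. Refining this partition by (F1) and using (F2), we get

$$\mathcal N(r)\le5M_dB\big(1+\mathcal N(Br)+g(r)\big).$$

Choose $B$ with $5M_dB^{1-p}\le1/2$, and let $r_i=DB^{-i}$. Multiply the inequality for $r=r_i$ by $r_i^p$ and sum. Since $\mathcal N$ is bounded and $\mathcal N(BD)=0$,

$$V_p^p\le B^p\sum_{i\ge0}r_i^p\mathcal N(r_i)\le10M_dB^{p+1}\sum_{i\ge0}r_i^p\big(1+g(r_i)\big).$$

For each $k$, split $\sum_ir_i^p\min\{1,16\delta_k/r_i^2\}$ at $r_i=4\sqrt{\delta_k}$. Since $p<2$, this gives two geometric series, each bounded by a multiple of $\delta_k^{p/2}$. Finally, $D\le2(R+\sqrt\Delta)$ and $\Delta^{p/2}\le\sum_k\delta_k^{p/2}$. □

**Corollary 1.** *Let $\{\alpha_k\}$ and $\{\varepsilon_k\}$ be as in (H), and let $1\le p\le2$. Then $V_p<\infty$ for every run on every solvable problem with finite dimensional $C$ if and only if $\sum_k\alpha_k^p<\infty$.*

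**Proof.** Sufficiency follows from Theorem 1 and $\delta_k\le(1+2\mu)\alpha_k^2$. For necessity, take $C=H=\mathbb R$, $f(x)=|x|$ and $u^k=\operatorname{sign}x^k$. Choose $x^0$ outside the countable set of sums $\sum_{k<n}\pm\alpha_k$, $n\ge0$. Then the run never ends, and $|x^{k+1}-x^k|=\alpha_k$ for all $k$. □

Some comments are in order. Under (H), Theorem 1(i) strengthens the convergence in Theorem A to convergence with finite quadratic variation whenever $C$ is finite dimensional. For $\alpha_k=\varepsilon_k=1/(k+1)$, part (ii) gives $V_p<\infty$ for every $p>1$.

A self-contracted sequence is graded with $h_k=-k$ and zero costs. Lemma 1 therefore bounds its $V_2^2$ by $c\,d^2\log(2d)D^2$, although its length can be exponential in $d$.

The following example shows that the dimension cannot be removed from Theorem 1.

**Example 1.** Let $e_1,e_2,\dots$ be the standard basis of $C=H=\ell^2$. For each $n\ge1$, divide the quarter circle from $e_n$ to $e_{n+1}$ into $2^{n+2}$ equal arcs. List the division points in order as $w_0=e_1,w_1,\dots$, and put

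$$p_0=w_0,\qquad p_{j+1}=\langle p_j,w_{j+1}\rangle w_{j+1},\qquad\ell_j=\|p_j-p_{j+1}\|,\qquad a_j=(p_j-p_{j+1})/\ell_j.$$

The squared angles add up to $\pi^2/16<1$. Hence $1/2\le\|p_j\|\le1$ and $\sum\ell_j=\infty$. If $w_{j+1}=\cos t\,e_n+\sin t\,e_{n+1}$ with $0<t\le\pi/2$, then $a_j=\sin t\,e_n-\cos t\,e_{n+1}$. So $\langle a_j,p_{j+1}\rangle=0$, and $\langle a_j,p_i\rangle\le0$ for all $i>j$.

Starting from $\gamma_0=1$, choose positive integers $m_j$ with $\ell_j^2/(\gamma_j^2m_j)\le2^{-j-1}$, and set $\gamma_{j+1}=\gamma_j\ell_j/m_j\le\gamma_j$. The function

$$f(x)=\sup_j\gamma_j\max\{0,\langle a_j,x\rangle\}$$

is convex, 1-Lipschitz and minimized at $0$. At the points $p_{j+1}+(i\ell_j/m_j)a_j$, $1\le i\le m_j$, the terms before the $j$th vanish. The $j$th term is at least $\gamma_{j+1}>0$, and the later terms are at most $\gamma_{j+1}$. So these points are not minimizers, and $\gamma_ja_j$ is a subgradient at each of them.

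Thus $m_j$ steps of size $\ell_j/(\gamma_jm_j)$, with $\varepsilon_k=0$, lead from $p_j$ to $p_{j+1}$. The run from $p_0$ satisfies (H), with $R\le1$ and $\Delta\le1$. For every $n$ it visits a multiple of $e_n$ of norm at least $1/2$. Hence $V_p=\infty$ for every $p$.

Keeping only the terms of the first $d-1$ quarter circles gives a problem in $\mathbb R^d$ with $V_2^2\ge(d-1)(R^2+\Delta)/4$. The best constant in an inequality $V_2^2\le c_d(R^2+\Delta)$ therefore lies between $(d-1)/4$ and $c\,d^4\log^2(2d)$. We do not determine its exact order.

We close with results that hold in a general Hilbert space.

**Theorem 2.** *Let $\{x^k\}$ be generated by (2), with $\Delta<\infty$.*

(i) *If $S^*\ne\emptyset$, every $r$-family satisfies $\sum\lambda(I)^2\le80\,\nu(K^*,r/8)(R^2+\Delta)$. Suppose in addition that, for some $\beta>1/2$ and every $d$, the set $K^*$ lies within distance $O(d^{-\beta})$ of a $d$-dimensional affine subspace. Then $V_p<\infty$ for all $p>2+2/(2\beta-1)$.*

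(ii) *If $S^*$ contains a ball of positive radius of a closed affine subspace of finite codimension, then $V_2<\infty$. In particular, the sequence converges strongly.*

(iii) *If (H) holds and $S^*=\emptyset$, then $\|x^k\|\to\infty$.*

**Proof.** (i) The inequality follows from Propositions 1(ii) and 3. Choose $\gamma$ with $2/(2\beta-1)<\gamma<p-2$. For small $r$, Proposition 2 applies with $d=\lceil r^{-\gamma}\rceil$, because $d^{1-2\beta}\log(1/r)=o(r^2)$. It gives $\nu(K^*,r/8)=O(r^{-\gamma}\log(1/r))$. So the jumps in $[r,2r)$ contribute $O(r^{p-2-\gamma}\log(1/r))$ to $V_p^p$. This is summable over dyadic $r\to0$.

(ii) Suppose that $z+e\in S^*$ for all $e\in E$ with $\|e\|\le\rho$, where $E$ is a closed subspace of finite codimension. Apply Proposition 1(i) to $z+e$ and maximize over $e$ to get

$$2\rho\|P_E(x^{k+1}-x^k)\|\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+\delta_k.$$

Thus $\{P_Ex^k\}$ has finite length. Let $D$ be the diameter of $\{x^k\}$. By Pythagoras' theorem, the initial segments of $\{x^k-P_Ex^k\}$ are graded with the summable costs $\delta_k+2D\|P_E(x^{k+1}-x^k)\|$. They lie in the finite dimensional space $E^\perp$, so Lemma 1 applies. Both components therefore have finite quadratic variation.

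(iii) By Theorem A, the left side in Proposition 1(iii) tends to infinity with $n$. □
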